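# Rigidity of Lim's Fixed Point Theorem for Nonexpansive Mappings with Closed Bounded Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniformly convex Banach spaces in which Lim's fixed point theorem remains true when compact values are replaced by closed, possibly nonconvex, values. We prove that such a space must satisfy the parallelogram law asymptotically along all weakly null sequences. In particular, the extension fails for uniformly convex norms on $\ell^2$ arbitrarily close to the usual one. Among uniformly convex Köthe function spaces on $[0,1]$ and uniformly convex spaces with a 1-symmetric basis, it holds exactly for the Hilbert spaces. We also construct a uniformly convex space which is not a Hilbert space and in which it holds.

## 1. Introduction

Zeng, Huang, and Zhao [1] studied equilibrium problems in a Hilbert space governed by a Hausdorff-Lipschitz mapping whose values are merely closed and bounded. Their iteration selects points from these values by Nadler's lemma [2], and the selections converge because of a strict contraction estimate. This leads to two questions. Can such mappings be handled when only a nonexpansive estimate is available? If so, how much of the Hilbert structure is needed? We consider the basic instance, the existence of fixed points.

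For a closed subset $C$ of a real Banach space $X$, let $CB(C)$ be the family of its nonempty closed bounded subsets, with the Hausdorff metric $\mathscr H$. A mapping $T:C\to CB(C)$ is nonexpansive if

$$\mathscr H(T(x),T(y))\le\|x-y\|,\quad\forall x,y\in C.\tag{1.1}$$

We say that $X$ has *property* (L) if, for every nonempty closed bounded convex $C\subset X$, every nonexpansive $T:C\to CB(C)$ has a point $x\in T(x)$.

Following work of Markin [3] and Lami Dozo [4], Lim [5] proved that a fixed point exists when $X$ is uniformly convex and $T$ has compact values. Whether compactness can be dispensed with is an old question; see [6–8] for background and later developments. For single-valued mappings the choice of an equivalent norm is irrelevant, according to a recent preprint [9] which obtains the fixed point property in every reflexive space.

The purpose of this paper is to show that property (L) is rigid. Our main result, Theorem 3.3, states that a uniformly convex space with property (L) satisfies

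$$\lim_{n\to\infty}\left(\|x_n+y_n\|^2+\|x_n-y_n\|^2-2\|x_n\|^2-2\|y_n\|^2\right)=0\quad\text{whenever }x_n\rightharpoonup0,\ y_n\rightharpoonup0.\tag{1.2}$$

Thus, in infinite dimensions, property (L) is destroyed by arbitrarily small changes of a uniformly convex norm. Theorem 4.2 gives a result in the opposite direction. It implies that Hilbert spaces have property (L), and so do certain uniformly convex spaces which are not Hilbert spaces. Hence (1.2) cannot be replaced by the parallelogram law itself.

Several ideas come from earlier work. Algorithm 3.1 adapts Besicovitch's solution of the lion and man problem [10]. That game was related to fixed point theory in [11], and a related game with hyperplanes appears in [12]. The use of norm-one projections is in the spirit of Kakutani [13], and spreading models are due to Brunel and Sucheston [14]. The differentiability argument in Section 4 is modeled on the theory of farthest points [15].

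## 2. Preliminaries

In Sections 2 and 3, $X$ is a uniformly convex Banach space, and hence is reflexive. We write $\rightharpoonup$ for weak convergence and $|\cdot|$ for a Euclidean or Hilbert norm.

**Lemma 2.1** (see [2]). *If $A,B$ are nonempty closed bounded sets, $a\in A$, and $\varrho>1$, then some $b\in B$ satisfies $\|a-b\|\le\varrho\mathscr H(A,B)$.*

**Lemma 2.2** (see [16]). *Every uniformly convex Banach space has an equivalent uniformly smooth norm.*

**Lemma 2.3** (see [17]). *Let $(M,d)$ be a nonempty complete metric space and $\varphi:M\to[0,\infty)$ lower semicontinuous. Every $G:M\to M$ satisfying $d(z,Gz)\le\varphi(z)-\varphi(Gz)$ for all $z$ has a fixed point.*

**Lemma 2.4** (see [18]). *A continuous convex function on an open ball of a Hilbert space is Fréchet differentiable at some point.*

Let $\mathcal F$ be the class of finite-dimensional normed spaces $F$ for which there are linear mappings $V_n:F\to X$ with

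$$V_nx\rightharpoonup0,\qquad\|V_nx\|\to\|x\|,\quad\forall x\in F.\tag{2.1}$$

This class is closed under taking subspaces. Its members inherit uniform convexity from $X$. We fix a nondecreasing function $\delta$, positive on $(0,2]$, such that $\|(x+y)/2\|\le1-\delta(\|x-y\|)$ on the unit balls of $X$ and of all members of $\mathcal F$.

Let $E$ be a subspace of $X$ or a member of $\mathcal F$. For $f\in E$ and $g\in E^*$, let $f\otimes g$ be the operator $z\mapsto g(z)f$. The pair $(f,g)$ is called *accretive* if

$$\|z+\tau g(z)f\|\ge\|z\|,\quad\forall z\in E,\ \tau\ge0.\tag{2.2}$$

This property is preserved under norm limits and under multiplication of either entry by a positive number. Put

$$\begin{aligned}
\mathcal P(E)&=\{(f,g):\|g\|=g(f)=1,\ \|I-f\otimes g\|\le1\},\\
p_E(x)&=\sup\{|g(x)|:(f,g)\in\mathcal P(E)\},
\end{aligned}\tag{2.3}$$

with $\sup\emptyset=0$. Thus $\mathcal P(E)$ describes the contractive projections onto hyperplanes, and $p_E$ is a seminorm. Every $(f,g)\in\mathcal P(E)$ satisfies $1\le\|f\|\le2$.

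**Lemma 2.5.** *The following statements hold.*

(a) *If $P$ is a linear projection with $\|P\|\le1$ and $\|z\|=1$, then $\|Pz\|\le1-\delta(\|z-Pz\|)$.*

(b) *If $\|I-f\otimes g\|\le1$, then $(f,g)$ is accretive.*

(c) *If $(f,g)$ is accretive with $f\ne0$ and $g\ne0$, then $g(f)>0$ and $I-f\otimes g/g(f)$ is a contractive projection. Moreover, $f$ determines $g$ up to a positive factor.*

(d) *If $(f,g)$ is accretive and $\Pi$ is a contractive projection onto $E_0$, then $(\Pi f,g|_{E_0})$ is accretive on $E_0$.*

*Proof.* For (a), note that $\|(z+Pz)/2\|\ge\|Pz\|$. For (b), put $A=I-f\otimes g$ and use $\|(1+\tau)z-\tau Az\|\ge\|z\|$.

For (c), approximate $z\in\ker g$ from both sides of $\ker g$. Then (2.2) gives $\|z+\tau f\|\ge\|z\|$ for all real $\tau$. Hence $f\notin\ker g$, and the projection onto $\ker g$ along $f$ is contractive. Taking $z=f$ in (2.2) gives $g(f)>0$. The projection sends each $z$ to the unique point of least norm in $z+\mathbb Rf$, so it is determined by $f$.

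Statement (d) is trivial if $f=0$ or $g=0$. Otherwise, compose the projection in (c) with $\Pi$ and apply (b). □

**Lemma 2.6.** *Let $a\in X$ and $\varepsilon>p_X(a)$. There exists $\kappa\in(0,1)$ with the following property. Whenever $\|f\|=1$, $\|g\|\le1$, and $g(a)\ge\varepsilon$, there are $d\in X$ and $\phi\in X^*$ such that*

$$\|d\|=\|\phi\|=\phi(d)=1,\qquad g(d)\ge\kappa,\qquad\phi(f)\ge\kappa.\tag{2.4}$$

*Proof.* Suppose that $(f_n,g_n)$ is a counterexample for $\kappa=1/n$. We may assume that $f_n\rightharpoonup f$ and $g_n\rightharpoonup g$. Then $\|g\|\le1$ and $g(a)\ge\varepsilon$.

Let $d$ be a unit vector with $g(d)>0$, and let $\phi$ be a norming functional of $d$. For large $n$ we have $g_n(d)\ge1/n$, and therefore $\phi(f_n)<1/n$. Hence $\phi(f)\le0$ and $\|d-\tau f\|\ge1$ for $\tau\ge0$. This shows that $(-f,g)$ is accretive. If $f\ne0$, Lemma 2.5(c) gives $p_X(a)\ge\varepsilon$, which is false.

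Thus $f=0$. The vectors $d_n=a+\varepsilon f_n/2$ converge weakly to $a$ and stay at distance $\varepsilon/2$ from it. By uniform convexity, $\liminf\|d_n\|>\|a\|$. If $\phi_n$ norms $d_n$, then

$$\frac\varepsilon2\phi_n(f_n)\ge\|d_n\|-\|a\|,\qquad g_n(d_n)\ge\frac\varepsilon2.$$

For large $n$, the pair $d_n/\|d_n\|$, $\phi_n$ contradicts the choice of $(f_n,g_n)$. □

**Lemma 2.7** (compare [14]). *For every $F\in\mathcal F$ there is a norm on the finitely supported sequences in $F$ such that:*

(S1) *$\|(x,0,0,\ldots)\|=\|x\|$, and inserting zeros does not change the norm;*

(S2) *replacing some terms by zero does not increase the norm;*

(S3) *the space $F^N$ of sequences of length $N$ belongs to $\mathcal F$.*

*Proof.* By Ramsey's theorem and a diagonal argument, we may pass to a subsequence in (2.1) such that

$$\|(x_1,\ldots,x_N)\|:=\lim_{n_1\to\infty,\ n_1<\cdots<n_N}\|V_{n_1}x_1+\cdots+V_{n_N}x_N\|$$

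always exists. Property (S1) is immediate. To remove the $i$th term, leave a long range of values available for $n_i$. Average over that range, using Mazur's theorem to make the convex combination of the vectors $V_{n_i}x_i$ small. This proves (S2), which also shows that the limit is a norm. Taking $n_i=n+i$ proves (S3). □

Fix such a norm. A finite sequence $(a_i,o_i)_{i\le m}$ in $S\subset F\times F^*$ defines a pair $((a_i),(o_i))\in F^m\times(F^m)^*$, which we call a *word* over $S$. We call $S$ an *alphabet* if all words over $S$ are accretive.

**Lemma 2.8.** *If $S$ is an alphabet and some word over $S$ has both entries nonzero, then $S-S$ is an alphabet.*

*Proof.* Let $(u,v)$ be such a word, so that $v(u)>0$. Let $(u_M,v_M)$ be its $M$-fold repetition, where $M$ is a power of 2. By (S2), the two halves of $u_{2M}$ are at distance at least $\|u_M\|$. Thus $\|u_{2M}\|\le2(1-\delta(1))\|u_M\|$, and so

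$$\|u_M\|=o(M),\qquad v_M(u_M)=Mv(u).\tag{2.5}$$

Take two words $(f,g)$ and $(f',g')$ of length $m$, and put $h=g'-g$. Append $(u_M,v_M)$ to both, obtaining $(\tilde f,\tilde g)$ and $(\tilde f',\tilde g')$. Let $P,P'$ be the corresponding contractive projections. For $z\in\ker\tilde g$,

$$PP'z=z-\frac{h(z)}{\tilde g'(\tilde f')}\,w_M,\qquad w_M=P\tilde f'=f'-f-\frac{g(f'-f)}{\tilde g(\tilde f)}\tilde f.$$

By Lemma 2.5(b), $(w_M,h)$ is accretive on $\ker\tilde g$. For $y\in F^m$, apply (2.2) to the vector $z=(y,-g(y)u_M/(Mv(u)))\in\ker\tilde g$. By (2.5), $\|z-y\|\to0$ and $\|w_M-(f'-f)\|\to0$. Hence $(f'-f,g'-g)$ is accretive on $F^m$. □

**Lemma 2.9.** *Let $n\ge2$ and let $\phi:\mathbb R^n\to\mathbb R$ be continuous. If $\phi(s-\langle s,t\rangle t)\le\phi(s)$ for all $s$ and all unit vectors $t$, then $\phi(s)$ depends only on $|s|$.*

*Proof.* Let $|s|=|s'|>0$, and let $\vartheta$ be the angle between $s$ and $s'$. A product of $k$ orthogonal projections onto hyperplanes sends $s$ to $\cos^k(\vartheta/k)s'$. Letting $k\to\infty$ gives $\phi(s')\le\phi(s)$. The reverse inequality follows by symmetry. □

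## 3. Evasion algorithm and rigidity theorem

We first construct mappings without fixed points. Suppose that

$$\|a_k\|=1,\qquad a_k\rightharpoonup0,\qquad p_X(a_k)\to0.\tag{3.1}$$

By Lemma 2.2, there are a uniformly smooth norm $q$ and $m>0$ with $m\|x\|\le q(x)\le\|x\|$. Passing to a subsequence, we can choose numbers $\varepsilon_k>p_X(a_{k+1}-a_k)$ with $\sum_k\varepsilon_k\le m/64$. We can also arrange that a norming functional of $a_k$ has absolute value at most $1/5$ at $a_{k+1}$.

Define $\gamma:[1,\infty)\to X$ by $\gamma(k+s)=(1-s)a_k+sa_{k+1}$ for $0\le s\le1$. Then

$$\|\gamma(k+s)\|\ge\max\{1-6s/5,\ 2s-1\}\ge1/4.$$

Since $\gamma(t)\rightharpoonup0$, it follows that

$$\liminf_{t\to\infty}\|x-\gamma(t)\|\ge\max\{\|x\|,\ 1/4-\|x\|\}\ge1/8,\quad\forall x\in X.\tag{3.2}$$

Let $r$ be the continuous function with $r(1)=m/64$ and slope $\varepsilon_k$ on $[k,k+1]$. Let $Z$ be the set of $y\in X$ such that $q(y-\gamma(t))\le r(t)$ for some $t$. This inequality implies $\|y-\gamma(t)\|\le1/32$. By (3.2), there is a largest such $t$, denoted by $t(y)$.

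Put $k=\lfloor t(y)\rfloor$ and $g_y=-q'(y-\gamma(t(y)))$, so that $\|g_y\|\le1$. By maximality, $q(y-\gamma(t))-r(t)$ vanishes at $t(y)$ and has nonnegative right derivative there. Therefore

$$g_y(a_{k+1}-a_k)\ge\varepsilon_k.\tag{3.3}$$

Let $\kappa_k$ be given by Lemma 2.6 for $a_{k+1}-a_k$ and $\varepsilon_k$. By uniform smoothness, choose $\sigma_k\in(0,1/32]$ such that

$$q(z+\sigma_kd)\le q(z)+\sigma_kq'(z)(d)+\sigma_k\kappa_k/2\quad\text{if }q(z)\ge m/64,\ \|d\|=1.\tag{3.4}$$

**Algorithm 3.1.** Let $C=\{x:\|x\|\le2\}$. Given a finite polygonal path $x(\cdot)$ in $C$, starting at $0$ and parametrized by arc length, construct a *reply* $y(\cdot)$ with $y(0)=a_1$ from successive straight runs.

If a run starts at time $s$ at $y=y(s)\in Z$, put $k=\lfloor t(y)\rfloor$. By a fixed choice rule, select $d$ and $\phi$ satisfying (2.4) for

$$f=\frac{y(s)-x(s)}{\|y(s)-x(s)\|},\qquad g=g_y,\qquad\kappa=\kappa_k.$$

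Set $y(s+\tau)=y+\tau d$ for $0\le\tau\le\sigma_k$. Stop when the given path ends.

**Theorem 3.2.** *If a uniformly convex Banach space contains a sequence satisfying* (3.1), *then it does not have property* (L).

*Proof.* During a run,

$$\|y(s+\tau)-x(s+\tau)\|\ge\phi(y(s)-x(s)+\tau d)-\tau\ge\kappa_k\|y(s)-x(s)\|.\tag{3.5}$$

By (3.4), $q(y+\sigma_kd-\gamma(t(y)))\le r(t(y))-\sigma_k\kappa_k/2$. Since $\gamma$ is 2-Lipschitz and $r$ is increasing, the run ends in $Z$ and

$$t(y+\sigma_kd)\ge t(y)+\sigma_k\kappa_k/4.\tag{3.6}$$

Thus the next run is well defined.

By (3.6), the number of runs starting with $t(y)<k$ has a bound depending only on $k$. Infinitely many runs cannot occur in finite time, since their starting points would converge while $t(y)\to\infty$, contrary to (3.2). So the reply is defined along the whole path, and it stays in $C$. Moreover, (3.5) gives numbers $\beta_k>0$, independent of the path, such that

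$$\|y(s)-x(s)\|\ge\beta_k\quad\text{throughout every run starting with }t(y)<k.\tag{3.7}$$

Let $T(x)$ be the closure of the set of endpoints of replies to paths ending at $x$. Prolonging a path by the segment from $x$ to $x'$ prolongs its reply by a path of length $\|x-x'\|$. Hence $T:C\to CB(C)$ is nonexpansive.

Fix $x\in C$. By (3.2), choose $k$ such that $\|x-\gamma(t)\|\ge3/32$ for $t\ge k$. A run starting at $y$ stays within $1/16$ of $\gamma(t(y))$. If $t(y)\ge k$, it therefore stays at distance at least $1/32$ from $x$. Together with (3.7), this gives

$$\operatorname{dist}(x,T(x))\ge\min\{\beta_k,1/32\}>0.$$

This completes the proof. □

We now prove the main result.

**Theorem 3.3.** *Every uniformly convex Banach space with property* (L) *satisfies* (1.2).

*Proof.* Property (L) passes to closed subspaces, so we may assume that $X$ is separable and infinite dimensional.

It suffices to prove that every two-dimensional member of $\mathcal F$ is Euclidean. Indeed, if (1.2) fails, then along a subsequence $\|sx_n+ty_n\|$ converges to a seminorm on $\mathbb R^2$ violating the parallelogram law. Degenerate seminorms on $\mathbb R^2$ obey that law. The limit is therefore a norm, and it defines a non-Euclidean member of $\mathcal F$.

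*Step 1. There is a closed subspace $X_1$ of finite codimension such that*

$$\liminf_{n\to\infty}(\|x_n+y\|-\|x_n\|)\ge0\quad\text{whenever }x_n\rightharpoonup0,\ y\in X_1.\tag{3.8}$$

By Theorem 3.2, the closed subspace $X_0=\{x:p_X(x)=0\}$ is finite dimensional. By separability, there are $(f_j,g_j)\in\mathcal P(X)$ with $\bigcap_j\ker g_j=X_0$. Put

$$A=\sum_{j=1}^\infty2^{-j}(I-f_j\otimes g_j).$$

Then $\|A\|\le1$ and $I-A$ is compact. By strict convexity, the fixed space of $A$ is $X_0$.

The mean ergodic theorem gives $X=X_0\oplus X_1$, where the Cesàro means $A_l$ of $A$ tend to zero pointwise on $X_1$. Since $I-A_l$ is compact,

$$\|x_n+y\|\ge\|A_lx_n+A_ly\|\ge\|x_n\|-\|A_ly\|-o(1).$$

Letting $n\to\infty$ and then $l\to\infty$ proves (3.8).

*Step 2. There is $c>0$ such that*

$$p_E(y)>c\|y\|,\quad\forall E\in\mathcal F,\ y\in E\setminus\{0\}.\tag{3.9}$$

Otherwise there are $E_k\in\mathcal F$ and unit vectors $b_k\in E_k$ with $p_{E_k}(b_k)<1/k$. By compactness and Lemma 2.5(b), (c), there is $\eta_k\in(0,1/k)$ such that no pair $(f,g)$ on $E_k$ satisfies

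$$\frac1k\le\|f\|\le k,\qquad\|g\|\le2,\qquad g(b_k)\ge\frac2k,\qquad\|I-f\otimes g\|\le1+\eta_k.\tag{3.10}$$

The mappings (2.1) for $E_k$ may be taken into $X_1$, because their $X_0$-components tend to zero. For any finite-dimensional $G\subset X_1$ and any $\eta>0$, these mappings satisfy, for large $n$,

$$\|y+V_nx\|\ge(1-\eta)\max\{\|y\|,\|x\|\},\quad\forall y\in G,\ x\in E_k.\tag{3.11}$$

This follows from (3.8), weak lower semicontinuity of the norm, and compactness of the unit sphere of $G\times E_k$.

Choose such mappings $W_k:E_k\to X_1$ successively. At each stage let $G$ be the span of the earlier ranges, and let $\eta$ decrease sufficiently fast. Let $Y$ be the closed span of all the ranges. By (3.11), we can ensure that the coordinate mappings $\Pi_k:Y\to E_k$ satisfy

$$\Pi_kW_k=I,\qquad\|\Pi_k\|,\ \|W_k\|\le\sqrt{1+\eta_k}.$$

The weak topology is metrizable on bounded sets, so we can also ensure that $y_k=W_kb_k\rightharpoonup0$. Note that $\|y_k\|\to1$.

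Apply Theorem 3.2 to $Y$. There is $c_1>0$ such that, for infinitely many $k$, some $(f,g)\in\mathcal P(Y)$ satisfies $g(y_k)\ge c_1$. Put $P=I-f\otimes g$. By Lemma 2.5(a),

$$\|b_k-g(y_k)\Pi_kf\|=\|\Pi_kPy_k\|\le(1+\eta_k)(1-\delta(c_1/2)).$$

Thus $\|\Pi_kf\|$ is bounded away from zero for large $k$, and it is at most 4. Since $\Pi_kPW_k=I-\Pi_kf\otimes gW_k$, the pair $(\Pi_kf,gW_k)$ satisfies (3.10) for large $k$. This contradiction proves (3.9).

*Step 3.* Let $F\in\mathcal F$ have dimension one or two, and fix a norm satisfying (S1)–(S3). For a finitely supported real sequence $t$, write $t\cdot a=(t_1a,t_2a,\ldots)$.

*We claim that for every unit vector $b\in F$ there are $a\in F$ and $o\in F^*$ such that*

$$o(a)=1,\qquad o(b)\ne0,\qquad\|I-(t\cdot a)\otimes(t\cdot o)\|\le1\quad\text{whenever }|t|=1.\tag{3.12}$$

Let $N$ be a power of 2. Put $y=(b,-b,\ldots,b,-b)\in F^{2N}$ and $\nu_N=\|y\|$. Lemma 2.5(a), applied to the projection onto the first half of the coordinates, gives $\nu_N\le(1-\delta(1/2))\nu_{2N}$. Hence $\nu_N\ge N^\alpha$ for some $\alpha>0$.

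We first prove the claim under the assumption that, for some $K$ independent of $N$,

$$\|(x_1,\ldots,x_{2N})\|\le K\nu_N\quad\text{whenever all }\|x_i\|\le1.\tag{3.13}$$

By (3.9), choose $(f,g)\in\mathcal P(F^{2N})$ with $g(y)\ge c\nu_N$. In terms of the coordinates of $f$ and $g$, put

$$A_j=\|f_{2j-1}\|+\|f_{2j}\|,\qquad B_j=\|g_{2j-1}\|+\|g_{2j}\|,\qquad D_j=(g_{2j-1}-g_{2j})(b).$$

Then $A_j\le4$, $|D_j|\le B_j\le2$, $\sum_jD_j\ge c\nu_N$, and $\sum_jB_j\le K\nu_N$.

Let $\Pi$ be the projection onto the pairs of coordinates with $A_j<N^{-2}$. Put $z=\Pi y$ and $P=I-f\otimes g$. Since $\|\Pi f\|\le1/N$,

$$\|Pz\|\ge\|\Pi Pz\|\ge(1-1/N)\|z\|.$$

By Lemma 2.5(a), these indices contribute $g(z)=o(\nu_N)$ to $\sum_jD_j$. Among the other indices, those with $B_j<N^{-2}$ or $D_j<cB_j/(2K)$ contribute at most $1/N+c\nu_N/2$. For large $N$, at least $c\nu_N/8$ indices therefore satisfy

$$A_j\ge N^{-2},\qquad B_j\ge N^{-2},\qquad D_j\ge\frac{cB_j}{2K}.\tag{3.14}$$

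Divide these indices into $O(\log^2N)$ classes according to the dyadic sizes of $A_j$ and $B_j$. The cardinality of the largest class tends to infinity. Multiply $f$ and $g$ by positive numbers so that $A_j,B_j\in[1,2]$ on that class.

By compactness, along a subsequence of $N$, an unbounded number of the quadruples $(f_{2j-1},g_{2j-1},f_{2j},g_{2j})$ in this class lie within $o(1)$ of one quadruple $(a_0,o_0,a_1,o_1)$. It satisfies

$$\|a_0\|+\|a_1\|\ge1,\qquad(o_0-o_1)(b)>0.$$

Every word over $S=\{(a_0,o_0),(a_1,o_1)\}$ is a limit of restrictions of the pairs $(f,g)$ to subsets of the coordinates. By (S1), (S2), and Lemma 2.5(d), $S$ is an alphabet.

Put $a=a_0-a_1$ and $o=o_0-o_1$. If $a=0$, the two words of length two with distinct letters have the same nonzero first entry. Lemma 2.5(c) then makes $(o_0,o_1)$ a positive multiple of $(o_1,o_0)$. This forces $o=0$, a contradiction. Thus $a\ne0$.

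Repeated application of Lemma 2.8 shows that $(t\cdot a,t\cdot o)$ is accretive for every finite sequence $t$ of integers. By scaling and taking limits, this holds for every real $t$. Normalizing $o(a)=1$ and using Lemma 2.5(c), we obtain (3.12).

It remains to verify (3.13). If $\dim F=1$, split the vector into its positive and negative parts. Convexity, (S1), and (S2) then give (3.13) with $K=4$. In this case (3.12) and Lemma 2.9 yield $\|t\cdot b\|=|t|$.

If $\dim F=2$, this conclusion applies to every line in $F$, with the induced sequence norm. Hence $\nu_N=\sqrt{2N}$, and (3.13) follows by expanding the $x_i$ in a basis of $F$. The claim is proved.

*Step 4. If $\dim F=2$, there are a basis $a,b$ of $F$ and a function $\Phi$ such that*

$$\|u\cdot a+s\cdot b\|=\Phi(|u|,|s|)\tag{3.15}$$

*for all finitely supported real sequences $u,s$.*

Take any pair $(a,o)$ from Step 3, and let $b$ be a unit vector in $\ker o$. Denote the projections in (3.12) by $P_t$. They replace $u$ by $u-\langle u,t\rangle t$ and leave $s$ unchanged. By Lemma 2.9, the norm in (3.15) depends on $u$ only through $|u|$.

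Apply Step 3 to this $b$. We obtain $(a',o')$ with $o'(b)\ne0$, and corresponding projections $P'_t$. Write $a'=\lambda a+\mu b$. The uniqueness in Lemma 2.5(c) implies $\mu\ne0$, so $\kappa=\mu o'(b)\ne0$. If $u$ and $t$ have disjoint supports, then

$$P_tP'_t(u\cdot a+s\cdot b)=u\cdot a+(s-\kappa\langle s,t\rangle t)\cdot b.$$

We may move the support of $u$ without changing the norm. Hence, for every $u$, the convex function $s\mapsto\|u\cdot a+s\cdot b\|$ is not increased by $s\mapsto s-\kappa\langle s,t\rangle t$.

Taking $u=0$ and $s=t$ shows that $0<\kappa\le2$. By convexity we may replace $\kappa$ by $\kappa/2$. The iterates of the resulting mapping converge to the orthogonal projection along $t$. Lemma 2.9 now proves (3.15).

*Step 5. The space $F$ is Euclidean.*

Put $\psi(\theta)=\Phi(\sqrt\theta,\sqrt{1-\theta})^2$. This function is positive and continuous on $[0,1]$, and locally Lipschitz on $(0,1)$. If it is affine, then $F$ is Euclidean.

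Suppose that it is not affine. Then there are two points of differentiability $\theta_1,\theta_2\in(0,1)$ whose tangent affine functions $\ell_1,\ell_2$ are linearly independent. Indeed, if all tangent functions were multiples of one $\ell$, then $(\ell/\psi)'=0$ almost everywhere, and $\psi$ would be affine.

Let $\Theta$ be the diagonal matrix with entries $1/n,2/n,\ldots,1$. Give $E=\mathbb R^n$ the norm induced by the embedding

$$x\longmapsto(\Theta^{1/2}x)\cdot a+((I-\Theta)^{1/2}x)\cdot b\in F^n.$$

Then $E\in\mathcal F$ and

$$\|x\|^2=|x|^2\,\psi\!\left(\frac{\langle\Theta x,x\rangle}{|x|^2}\right).\tag{3.16}$$

At a nonzero point $x$ with $\langle(\Theta-\theta_iI)x,x\rangle=0$, the gradient of $\|x\|^2/2$ exists and equals $\ell_i(\Theta)x$.

Let $(f,g)\in\mathcal P(E)$, and identify $g$ with a vector. Every $x\in\ker g$ minimizes the norm on $x+\mathbb Rf$. Consequently,

$$\langle x,\ell_i(\Theta)f\rangle=0\quad\text{if }x\in\ker g\text{ and }\langle(\Theta-\theta_iI)x,x\rangle=0.$$

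For large $n$, each $\Theta-\theta_iI$ has at least two positive and two negative eigenvalues. Its quadratic form is therefore indefinite on $\ker g$, so its null vectors there span $\ker g$. It follows that $\ell_1(\Theta)f$ and $\ell_2(\Theta)f$ are multiples of $g$. By linear independence, so are $f$ and $\Theta f$.

Thus $g$ is an eigenvector of $\Theta$, that is, a multiple of a coordinate functional. The norms (3.16) are equivalent to $|\cdot|$ uniformly in $n$. For $y=(1,\ldots,1)$ we obtain $p_E(y)/\|y\|=O(n^{-1/2})$, contrary to (3.9). This completes the proof. □

*Remark 3.4.* No smoothness of the norm of $X$ is assumed. The values of the mapping in Theorem 3.2 need not be convex, so our results do not decide the corresponding problem for closed convex values. We also do not claim that (1.2) is sufficient for property (L).

**Corollary 3.5.** *Let $X$ be infinite dimensional and uniformly convex. Among its equivalent uniformly convex norms, with the topology of uniform convergence on bounded sets, those with property* (L) *form a nowhere dense set. Moreover, for every $\eta>0$, the uniformly convex norm*

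$$\|x\|_\eta=\left(\|x\|_2^2+\eta\|x\|_\infty^2\right)^{1/2}$$

*on $\ell^2$ fails property* (L).

*Proof.* The norms satisfying (1.2) form a closed set. Let $\|\cdot\|$ belong to it. Choose a normalized weakly null basic sequence $(e_n)$, and extend its coordinate functionals to a bounded sequence $(e_n^*)$ in $X^*$. For $\eta>0$, the norm

$$\left(\|x\|^2+\eta\sup_n|e_n^*(x)|^2\right)^{1/2}$$

is uniformly convex, and it tends to $\|\cdot\|$ as $\eta\to0$. For this norm and the sequences $e_{2n},e_{2n+1}$, the limit in (1.2) is $-2\eta$. Hence the closed set has empty interior. Both assertions follow from Theorem 3.3. □

## 4. Iterative algorithm and existence theorem

Let $C$ be a nonempty closed bounded convex subset of a real Hilbert space $H$, and let $T:C\to CB(C)$. Put $d(c)=\operatorname{dist}(c,C)$. For $R>d(c)$, let $P_{c,R}$ be the metric projection onto

$$D(c,R)=\{v\in C:|v-c|\le R\}.$$

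**Algorithm 4.1.** Given $\theta>0$, $x_0\in C$, and $y_0\in T(x_0)$, use Lemma 2.1 to choose

$$x_{n+1}=P_{c,R}\,y_n,\qquad y_{n+1}\in T(x_{n+1}),\qquad|y_{n+1}-y_n|\le(1+\theta)\mathscr H(T(x_n),T(x_{n+1})).\tag{4.1}$$

We shall keep the iterates on a sphere with a distant center. For this reason, nonexpansiveness is needed only in directions close to one hyperplane.

**Theorem 4.2.** *Let $e\in H$ be a unit vector and $0<\beta\le1$. Suppose that $T:C\to CB(C)$ is $\mathscr H$-Lipschitz with constant $K\ge1$ and that*

$$\mathscr H(T(x),T(x'))\le|x-x'|\quad\text{whenever }|\langle x-x',e\rangle|\le\beta|x-x'|.\tag{4.2}$$

*Then $T$ has a fixed point.*

*Proof.* Suppose that $T$ has no fixed point. By scaling, assume that $C$ lies in the unit ball. Put

$$c_0=-3e/\beta,\qquad U=\{c:|c-c_0|<1\},\qquad B=2+3/\beta.$$

If $c\in U$ and $x,x'\in C$ are equidistant from $c$, then $\langle x-x',(x+x')/2-c\rangle=0$. Hence $|\langle x-x',e\rangle|\le\beta|x-x'|$, and (4.2) applies to $x,x'$.

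Let $c\in U$, $R>d(c)$, $y\in C$, and $x=P_{c,R}\,y\ne y$. Slater's condition holds, so there is a multiplier $\lambda\ge0$, vanishing unless $|x-c|=R$, such that

$$2\langle y-x,v-x\rangle\le2\lambda\langle x-c,v-x\rangle=\lambda\left(|v-c|^2-|x-c|^2-|v-x|^2\right),\quad\forall v\in C.\tag{4.3}$$

Taking for $v$ first $y$ and then the point of $C$ nearest to $c$, we get

$$|x-c|=R,\qquad\frac{|y-x|}B\le\lambda\le\frac{4|y-x|}{R^2-d(c)^2}.\tag{4.4}$$

Call $(x,y,c)\in C\times C\times U$ *admissible* if $y\in T(x)$, the *gap* $|x-c|^2-d(c)^2$ is positive, and $x=P_{c,|x-c|}\,y$. The last condition is equivalent to (4.3) for some $\lambda\ge0$. By (4.4), admissibility is preserved under limits in $C\times C\times U$ when the gaps stay bounded away from zero.

*Step 1. Local solvability.* Let $c\in U$, $R>d(c)$, and $y_0\in T(x_0)$. Put

$$r=|y_0-x_0|,\qquad\omega=|P_{c,R}\,y_0-x_0|,\qquad L_0=50BK.$$

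*If $2L_0\omega\le r^2$, there is an admissible $(x,y,c)$ with*

$$|x-c|=R,\qquad|x-x_0|+|y-y_0|\le L_0\omega/r.\tag{4.5}$$

Run Algorithm 4.1 with $\theta=r/(8B)\le1/4$. Then $|y_1-y_0|\le2K\omega$. As long as $\operatorname{dist}(y_n,D(c,R))\ge r/2$, the points $x_{n+1}$ lie on the sphere and their multipliers are at least $4\theta$. Thus (4.2) and (4.3) give, for $n\ge1$,

$$(1+2\theta)|x_{n+1}-x_n|\le|y_n-y_{n-1}|,\qquad|y_{n+1}-y_n|\le(1+\theta)|x_{n+1}-x_n|.$$

Summing the geometric series bounds the total lengths of the two sequences together by $L_0\omega/r\le r/2$. This bound preserves the condition $\operatorname{dist}(y_n,D(c,R))\ge r/2$ by induction. The sequences therefore converge, and their limits satisfy (4.5).

In particular, let $x_0$ be the point of $C$ nearest to $c_0$. Then $\omega^2\le R^2-d(c_0)^2$. Taking $R$ close to $d(c_0)$ produces an admissible triple with center $c_0$. Denote its gap by $3s$, put $L=4L_0/s$, and choose $h_0>0$ with $4Bh_0+Lh_0^2\le s$.

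*Step 2. Moving the center.* Let $(x,y,c)$ be admissible with gap at least $2s$, and let $c'=c+h\in U$ with $|h|\le h_0$. *There is an admissible $(x',y',c')$ with*

$$|x'-c'|^2\ge|x-c'|^2-L|h|^2.\tag{4.6}$$

Put $c(\tau)=c+\tau h$. Let $M$ consist of all $(\xi,\zeta,\tau)$ with $0\le\tau\le1$ such that $(\xi,\zeta,c(\tau))$ is admissible and

$$|\xi-x|\le L\tau|h|,\qquad|\xi-c(\tau)|^2-|x-c(\tau)|^2\ge-L\tau^2|h|^2.\tag{4.7}$$

By the choice of $h_0$, these triples have gap at least $s$. Hence $M$ is closed. It contains $(x,y,0)$.

Take a point of $M$ with $\tau<1$, and let $\tau'>\tau$ be close to $\tau$. Put $R'=|\xi-c(\tau')|$ and $v=P_{c(\tau'),R'}\zeta$. Since $\xi\in D(c(\tau'),R')$, the projection inequality and (4.3) give

$$|v-\xi|^2\le\langle\zeta-\xi,v-\xi\rangle\le\lambda(\tau'-\tau)|h|\,|v-\xi|.$$

By (4.4) and Step 1, there is an admissible $(\xi',\zeta',c(\tau'))$ with

$$|\xi'-c(\tau')|=R',\qquad|\xi'-\xi|+|\zeta'-\zeta|\le L(\tau'-\tau)|h|.$$

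The difference of squares in (4.7) changes by

$$-2(\tau'-\tau)\langle h,\xi-x\rangle\ge-L(\tau'^2-\tau^2)|h|^2.$$

Thus $(\xi',\zeta',\tau')\in M$. Apply Lemma 2.3 with the sum metric and $\varphi=(1+L|h|)(1-\tau)$. It shows that $M$ must contain a point with $\tau=1$, which proves (4.6).

*Step 3. Choosing the center.* Let $\rho(c)$ be the supremum of $|x-c|^2$ over admissible triples with center $c$. By Step 2, there is an open ball $U'\subset U$ about $c_0$, of diameter at most $h_0$, on which $\rho(c)-d(c)^2>2s$.

Put $\Psi(c)=\rho(c)+L|c|^2$. If $(x_n,y_n,c)$ is a maximizing sequence at $c\in U'$, then (4.6) gives, for large $n$,

$$\Psi(c')\ge\Psi(c)-\varepsilon_n+2\langle(1+L)c-x_n,\ c'-c\rangle,\quad\forall c'\in U',\tag{4.8}$$

where $\varepsilon_n=\rho(c)-|x_n-c|^2\to0$. Thus $\Psi$ is a supremum of affine functions on $U'$. It is bounded, so it is convex and continuous.

By Lemma 2.4, choose $c$ at which $\Psi$ is Fréchet differentiable. In (4.8), take $c'$ on a small sphere about $c$, let $n\to\infty$, and then let the radius tend to zero. This gives

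$$2((1+L)c-x_n)\to\nabla\Psi(c).$$

Hence $(x_n)$ converges in norm. Its limit is not a fixed point, so $|y_n-x_n|\ge r_0>0$ for large $n$.

Finally, let $t>0$ and $R_n^2=|x_n-c|^2+t$. By the projection inequality, (4.3), and (4.4),

$$|P_{c,R_n}y_n-x_n|^2\le\lambda_nt/2\le4t/s.$$

For one sufficiently small $t$, Step 1 applies for all large $n$. Therefore $\rho(c)\ge|x_n-c|^2+t$. Letting $n\to\infty$ gives a contradiction. This completes the proof. □

**Corollary 4.3.** *Let $\|\cdot\|$ be an equivalent norm on $H$ such that $\|x\|\ge|x|$ for all $x$, with equality whenever $|\langle x,e\rangle|\le\beta|x|$. Then $(H,\|\cdot\|)$ has property* (L). *In particular, this holds for every Hilbert space, and for $\mathbb R\oplus\ell^2$ with the uniformly convex, non-Hilbert norm*

$$\|(t,h)\|^2=\max\{t^2+|h|^2,\ 2t^2+|h|^2/2\}.\tag{4.9}$$

*Proof.* A mapping which is nonexpansive for $\|\cdot\|$ is Lipschitz for $|\cdot|$ and satisfies (4.2). The norm (4.9) satisfies the hypothesis with $e=(1,0)$ and $\beta=1/\sqrt3$. It is uniformly convex because it is the maximum of two equivalent Hilbert norms. The parallelogram law fails for $(1,0)$ and $(0,h)$ with $|h|=1$. □

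**Corollary 4.4.** *Let $X$ be uniformly convex and of one of the following types:*

(i) *a Köthe function space on $[0,1]$;*

(ii) *a space with a 1-symmetric basis;*

(iii) *a space $\ell^2(Y)$, where $Y$ is a Banach space.*

*Then $X$ has property* (L) *if and only if its norm is induced by an inner product.*

*Proof.* Sufficiency follows from Corollary 4.3. For necessity, take $x,y\in X$, finitely supported in cases (ii) and (iii).

In case (i), multiply both by the $n$th Rademacher function. The resulting sequences are weakly null, since every functional on a reflexive Köthe space is given by integration. In the other cases, shift both by $n$ coordinates, which gives weakly null sequences by reflexivity.

These operations preserve the norms of $x$, $y$, and $x\pm y$. Theorem 3.3 therefore yields the parallelogram law for $x,y$. By density it holds on all of $X$. This completes the proof. □
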